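\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Sparse Recovery with Dependent Data:\\ Exact Sample Complexity Beyond Conditionally IID Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aksoylar and Saligrama gave a mutual information formula for the number of samples needed to identify $K$ salient variables out of $D$, for fixed $K$ and conditionally IID variables. We find the exact sample complexity under much more general dependence, for linear and nonlinear observations and every prior on the support. The result covers latent graphical models of bounded treewidth with arbitrary potentials, conditionally mixing sequences, and isotropic Gaussian fields observed at arbitrary sites. It rests on a non-asymptotic theorem which shows that Fano's bound with the best side information is tight, up to an error governed by a combinatorial covering number. The formula is exact when this number is $D^{o(1)}$, and for every $\gamma>0$ it can fail by an arbitrary factor when the number is at most $D^\gamma$.
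\end{abstract}

\section{Introduction}

Suppose that an observation $Y$ depends on variables $X=(X_1,\dots,X_D)$ only through an unknown set $S$ of $K$ coordinates and a nuisance parameter $\beta$:
\begin{equation}\label{eq:markov}
P(Y\mid X,S,\beta)=W_\beta(Y\mid X_S).
\end{equation}
We ask how many samples $N$ of $(X,Y)$ are needed to identify $S$ when the variables are dependent, and we want the leading constant.

Aksoylar and Saligrama \cite{AS} treated variables that are IID given a latent parameter $\theta$, with a uniform support and a symmetric channel. For fixed $K$ and known $\beta$, their main theorem places the threshold at
\begin{equation}\label{eq:AS}
\max_{1\le i\le K}\frac{\log\binom{D-K+i}{i}}{I(X_{\cS^1};Y\mid X_{\cS^2},\theta)},
\end{equation}
where $(\cS^1,\cS^2)$ splits $S$ into parts of sizes $i$ and $K-i$. The proof uses the fact that all variables outside $S$ are interchangeable.

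This fails for most dependent data. As an example, take sparse linear regression on the readings of $D$ sensors along a line, with correlations that decay with distance. A salient sensor has few rivals that resemble it closely and many that resemble it slightly. Any distance scale may be the hardest one to resolve, and \eqref{eq:AS} has no term for such scales.

The threshold obtained in this paper is
\begin{equation}\label{eq:high}
N^*=\max_{\cC}\frac{\log|\cC|}{I_\cC},
\end{equation}
where $\cC$ ranges over all families of candidate supports and $I_\cC$ is the information that \emph{one} sample carries about a uniformly chosen member of $\cC$. Each ratio is the bound that Fano's inequality gives for a decoder told that $S\in\cC$. Formula \eqref{eq:AS} comes from the families of supports that contain a given $\cS^2$. Our main point is that the largest of these bounds is achievable for a wide class of dependent variables.

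\subsection{Related Work and Contributions}

{\bf Exact constants for dependent variables:}
Mutual information formulas for general channels go back to Malyutov \cite{Mal}. The general frameworks that followed \cite{AS}, by Aksoylar, Atia and Saligrama \cite{AAS} and by Scarlett and Cevher \cite{SC}, assume IID variables. Sharp thresholds with growing $K$ are known for particular models with independent columns \cite{NWZ,CS,HMR}. For linear regression with dependent Gaussian variables, \cite{Wai,GA} give bounds up to constant factors. To our knowledge, no exact threshold for general channels was known for the designs in Proposition~\ref{prop:designs} beyond the conditionally IID case.

{\bf Tightness of Fano's bound:}
Bounds on the information in $N$ samples through coverings of the model are classical, and in general they are accurate only up to constants \cite{HO,YB}. Theorem~\ref{thm:equiv} gives a condition under which a bound of this kind is exact to first order. The closest result in spirit is the variational formula for planted subgraphs of Lee, Pernice, Rajaraman and Zadik \cite{LPRZ}, which concerns a different observation model.

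{\bf Arbitrary priors and channels without symmetry:}
We characterize the asymptotic error probability for every joint prior on $(S,\beta)$, with a strong converse. For random $\beta$, the information in \cite{AS} is averaged over $\beta$. It must instead be evaluated at the realized $\beta$, as \cite{AAS,SC} already showed for IID variables.

{\bf Method:}
In place of a union bound over supports, we construct the optimal side information from the relations between the true support and a few posterior samples. The proof borrows one-sample information increments from \cite{RP}, the use of posterior samples and small perturbations from the cavity method \cite{CKPZ}, Maurey's approximation of a mean by a sample average, and the decoupling inequality of \cite{XR}. Our covering number is an approximate version of the local biclique cover number; see \cite{Pin}.

\subsection{Problem setup}

\textbf{Notation.} Logarithms are natural, $\KL$ is relative entropy and $\TV$ is total variation distance. All spaces are standard Borel. Supports are increasing $K$-tuples $S=(S_1,\dots,S_K)$ from $[D]=\{1,\dots,D\}$, and $\cS$ is the set of all supports.

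\textbf{Problem setup.} The channels $W_\beta$, $\beta\in\cB$, are fixed. A hypothesis $\omega=(S,\beta)$ is drawn from a prior $\pi$ on a set $\Omega\subset\cS\times\cB$. A sample $Z=(X,Y)$ has law $P_\omega$: the vector $X$ is independent of $\omega$, and $Y$ follows \eqref{eq:markov}. Given $\omega$, the samples $Z^N=(Z^{(1)},\dots,Z^{(N)})$ are IID. We write $P(E)$ for the smallest achievable $\Pr[\hat S(Z^N)\ne S]$. In asymptotic statements $K$ is fixed and $D\to\infty$, while $N$, $\Omega$, $\pi$ and the law of $X$ may depend on $D$.

\section{Recovery and Error Bounds}

We use three assumptions. The first two are regularity conditions. The third replaces the conditionally IID assumption.

\begin{enumerate}[({B}1)]
\item \textbf{Distinguishable supports:} There is a constant $c>0$ such that $\TV(P_\omega,P_{\omega'})\ge c$ whenever $\omega,\omega'\in\Omega$ have different supports.

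\item \textbf{Finite resolution:} For every $\eta>0$ there are two finite partitions, independent of $D$, with the following properties on all of $\cS\times\cB$.

(a) The output space is split into cells, each carrying a probability measure. If $P^\eta_\omega$ is obtained from $P_\omega$ by redrawing $Y$ from the measure on its cell $[Y]$, then $\KL(P_\omega\|P_\omega^\eta)\le\eta$.

(b) The set $\cB$ is split into cells such that $\TV(P_{S,\beta},P_{S,\beta'})\le\eta$ for $\beta,\beta'$ in the same cell.

\item \textbf{Tame dependence:} For each partition in (B2a), the collision matrix
\[
G(\omega,\omega')=\Pr\big[[Y]=[Y']\big]
\]
is tame, as defined below. Here $Y$ and $Y'$ are generated independently from the same $X$ under $\omega$ and $\omega'$.
\end{enumerate}

Assumption (B2) is automatic for finite input and output alphabets.

\subsubsection*{Tame Dependence}

Let $A$ be a matrix with entries in a metric space. Cover its positions by rectangles $\cA\times\cA'$, on each of which the entries of $A$ are within $\tau$ of one another. Let $\Lambda_\tau(A)$ be the least $\Lambda$ for which there is such a cover with every row and every column meeting at most $\Lambda$ rectangles. The total number of rectangles is not restricted. A sequence of matrices is \emph{tame} if $\Lambda_\tau=D^{o(1)}$ for every fixed $\tau>0$.

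\begin{proposition}\label{prop:designs}
Under (B2), assumption (B3) holds in each of the following cases.
\begin{enumerate}[(a)]
\item \textbf{Latent graphical models.} $X$ is a subvector of a random vector over a fixed finite alphabet whose law factorizes over the cliques of a graph of bounded treewidth. The potentials and the number of hidden vertices are arbitrary.
\item \textbf{Conditionally mixing variables.} $X$ consists of the first $D$ terms of a fixed sequence which, given a latent $\theta$, is stationary and absolutely regular. No mixing rate is required.
\item \textbf{Gaussian variables.} $X\sim\mathcal N(0,\Sigma)$ with unit variances and $\Sigma$ tame, $\cB$ is a compact metric space, and $W_\beta(\cdot|x)$ is continuous in $(\beta,x)$ in total variation.
\end{enumerate}
The following correlation matrices are tame, as are convex combinations and entrywise products of boundedly many of them:
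\begin{enumerate}[(i)]
\item those in which, for each $\tau>0$, every row has at most $D^{o(1)}$ entries of modulus above $\tau$;
\item those of rank $o(\log D)$;
\item $\Sigma_{jk}=f(\|t_j-t_k\|)$ for arbitrary sites $t_j\in\mathbb R^d$, where either $d\ge2$ is fixed and $f$ is a continuous isotropic correlation function on $\mathbb R^d$, or $d=1$ and $f$ is monotone. The function $f$ may depend on $D$.
\end{enumerate}
\end{proposition}

Case (b) contains the conditionally IID variables of \cite{AS}. Cases (a) and (c) allow strong dependence over distances that grow with $D$.

\subsection{Recovery Conditions and Error Bounds}

We begin with a non-asymptotic formula for the uncertainty left after $N$ samples. It needs none of (B1)--(B3), and its constants do not depend on $K$, $D$, the prior or the law of $X$.

\begin{theorem}\label{thm:equiv}
Let $\Omega$ be finite, let $Y$ take $J$ values, and let $G$ be the collision matrix of $Y$. Put
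\[
F(N)=\sup_U\big\{H(\omega\mid U)-N\,I(\omega;Y\mid X,U)\big\},
\]
where $U$ ranges over finite-valued variables independent of $(X,Y)$ given $\omega$. For every $\epsilon>0$ there are $\tau>0$ and $C<\infty$, depending only on $\epsilon$ and $J$, such that for all $N$,
\[
F(N)\le H(\omega\mid Z^N)\le F(N)+\epsilon N+C\big(1+\log\Lambda_\tau(G)\big).
\]
\end{theorem}

We turn to the sample complexity. A \emph{class} is a set $\cC$ of at least two hypotheses with pairwise different supports. Let $I_\cC=I(\omega;Y\mid X)$ for $\omega$ uniform on $\cC$, and define
\[
N^*(\Omega')=\sup_{\cC\subset\Omega'}\frac{\log|\cC|}{I_\cC},
\qquad
p(n)=\sup\{\pi(\Omega'):\ \Omega'\subset\Omega,\ N^*(\Omega')\le n\},
\]
with $\sup\emptyset=0$. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Under (B1)--(B3), for every $\epsilon>0$ and uniformly in $N$ and $\pi$,
\begin{equation}\label{eq:main}
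p(N-\epsilon\log D)-o(1)\ \le\ 1-P(E)\ \le\ p(N+\epsilon\log D)+o(1).
\end{equation}
If $N\ge N^*(\Omega)+\epsilon\log D$, then $P(E)\to0$ for every prior. If $N\le N^*(\Omega)-\epsilon\log D$, then $P(E)\to1$ for some prior. This last statement and the upper bound in \eqref{eq:main} hold without (B3).
\end{theorem}

When $\Omega$ contains at least a fixed power of $D$ different supports, $N^*(\Omega)$ has order $\log D$, so the theorem determines the leading constant.

\textbf{Conditioning on a few variables.}
The threshold can be put in a form close to \eqref{eq:AS}. For $T\subset[D]$, let $M(T,a)$ count the supports $S$ for which some $\omega=(S,\beta)\in\Omega$ has $I_\omega(X_S;Y\mid X_T)\le a$, the information being computed under $P_\omega$. Set
\[
N_t(\Omega)=\max_{|T|\le t}\ \sup_{a\ge1/t}\frac{\log\max\{1,M(T,a)\}}{a}.
\]

\begin{theorem}\label{thm:pin}
Assume (B1) and (B2). For every $\epsilon>0$ there is a constant $t$ such that $N^*(\Omega)\le N_t(\Omega)+\epsilon\log D$ for large $D$. If the variables take values in a fixed finite alphabet, then also $N_t(\Omega)\le N^*(\Omega)+o(\log D)$ for every fixed $t$.
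\end{theorem}

\textbf{Interpretation.}
The pair $(X_{\cS^2},\theta)$ in \eqref{eq:AS} is replaced by an arbitrary bounded set of observed variables. These need not be salient. They serve as proxies for whatever a group of competing supports has in common.

\section{Applications}\label{sec:apps}

In this section $\Omega=\cS\times\cB$, the support is uniform, $\beta$ is independent of it with a fixed prior, and $N/\log D\to\nu\in(0,\infty)$. We say that a model \emph{has threshold} $n^*(\beta)$ if
\[
P(E)\to\Pr[n^*(\beta)>\nu]\qquad\text{whenever }\Pr[n^*(\beta)=\nu]=0 .
\]

\subsection{Conditionally mixing variables}

Take the variables of Proposition~\ref{prop:designs}(b). In the associated \emph{ideal model}, the $K$ channel inputs are IID given $\theta$, each with the conditional law of $X_1$. For $A\subset[K]$ let $I_A(\beta)=I(X_A;Y\mid X_{A^c},\theta)$ in the ideal model with channel $W_\beta$.

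\begin{theorem}\label{thm:mix}
Under (B1) and (B2), the model has threshold
\[
n^*(\beta)=\max_{\emptyset\ne A\subset[K]}\frac{|A|}{I_A(\beta)}.
\]
For conditionally IID variables, (B1) and (B2) may be replaced by the conditions that $I(X_S,\beta;Y)<\infty$ and that $I_{\{k\}}(\beta)>0$ almost surely for each $k$.
\end{theorem}

For a known $\beta$ and a symmetric channel this is \eqref{eq:AS}. So \eqref{eq:AS} remains valid however slowly the sequence mixes.

\subsection{Sparse linear regression}

The answer changes when the range of dependence grows with $D$. Let $Y=\langle\beta,X_S\rangle+W$ with $W\sim\mathcal N(0,1)$, and let $\cB$ be a compact subset of $(\mathbb R\setminus\{0\})^K$. Let $X$ be centered Gaussian with unit variances and
\[
\Sigma_{jk}=\rho\Big(\frac{\log|j-k|}{\log D}\Big)+o(1)\qquad\text{uniformly in }j\ne k,
\]
where $\rho:[0,1]\to[0,1)$ is continuous and nonincreasing. Every such $\rho$ occurs: mix the kernels $e^{-|j-k|/D^a}$ with weights $-\mathrm d\rho(a)$, and add a common factor and white noise.

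\begin{theorem}\label{thm:lin}
This model has threshold
\[
n^*(\beta)=\sup_{a\in[0,1]^K,\ a\ne0}\ \frac{2\sum_k a_k}{\log\big(1+\sum_{k:\,a_k>0}\beta_k^2(1-\rho(a_k))\big)} .
\]
\end{theorem}

The term for $a$ is the cost of locating each $S_k$ within a known window of length $D^{a_k}$. A constant $\rho$ gives the equicorrelated design of \cite{AS}.

For an example of the new behavior, take $K=1$, $\rho=\rho_0$ on $[0,1/2]$ and $\rho(1)=0$. Any fixed number of randomly chosen variables are then asymptotically independent, and \eqref{eq:AS} would suggest $2/\log(1+\beta^2)$. The true threshold is at least $1/\log(1+\beta^2(1-\rho_0))$, which is unbounded as $\rho_0\to1$.

\section{Comparison with the Lower Bound for Other Designs}

The lower bound $N^*$ holds without (B3). The next result shows that the rate $D^{o(1)}$ in (B3) cannot be relaxed to any power of $D$.

\begin{theorem}\label{thm:sharp}
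For every $\gamma>0$ and $A>1$ there are models, along a sequence $D\to\infty$, with $K=1$, variables taking four values and $Y=X_S$, which satisfy (B1), (B2) and $\Lambda_0(G)\le D^\gamma$, but for which $P(E)\to1$ under the uniform prior with $N=\lceil A\,N^*(\Omega)\rceil$.
\end{theorem}

\section{Discussion}

For tame designs, the only first-order obstacle to support recovery is a family of supports that is too large for the information one sample carries about it. This principle gives \eqref{eq:AS} for conditionally IID and mixing variables, and new formulas when dependence acts at several scales.

The results have limits. As in the sufficiency part of \cite{AS}, the exact recovery threshold is for fixed $K$, although Theorem~\ref{thm:equiv} holds for all $K$. Assumption (B1) keeps the information per sample bounded below, whereas \cite{AS} lets it decay slowly. Theorem~\ref{thm:sharp} shows that the covering rate is optimal, but not that every design which is not tame violates \eqref{eq:high}. We make no claim about efficient decoding.

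\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

For an output with $J$ values, let $v_\omega(x,y)$ be the probability of $y$ given $X=x$ under $\omega$. When (B2a) is in use, this refers to $[Y]$. For such conditional laws write
\[
\langle v,q\rangle=\E_X\sum_y v(X,y)q(X,y),\qquad \KL(v\|q)=\E_X\KL\big(v(X,\cdot)\,\|\,q(X,\cdot)\big).
\]
Then $G(\omega,\omega')=\langle v_\omega,v_{\omega'}\rangle$ and $\|v_\omega\|\le1$. Let $\psi_J(\lambda)=h(\lambda)+\lambda\log J$, where $h$ is binary entropy. If two $J$-valued variables differ with probability at most $\lambda\le1/2$, the entropy of one given the other is at most $\psi_J(\lambda)$.

\subsection*{Proof of Theorem~\ref{thm:equiv}}

For the lower bound, draw $U$ independently of $Z^N$ given $\omega$. Then
\[
H(\omega|Z^N)\ge H(\omega|U)-I(\omega;Z^N|U)\ge H(\omega|U)-N I(\omega;Y|X,U).
\]
The upper bound takes five steps.

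\emph{Step 1: smoothing.}
Replace each output by a uniform symbol with probability $\lambda\le 1/2$, where $\psi_J(\lambda)\le\epsilon/2$. This cannot decrease $H(\omega|Z^N)$, and it increases $F(N)$ by at most $\epsilon N/2$. It changes $G$ into $(1-\lambda)^2G$ plus a constant, so $\Lambda_\tau$ does not increase. It therefore suffices to prove the bound with $\epsilon/2$ when $v_\omega\ge\kappa:=\lambda/J$.

Let $V$ be side information that is independent of a fresh sample $Z=(X,Y)$ given $\omega$. Define
\[
\bar v_V=\E[v_\omega|V],\qquad m(V)=\E\|v_\omega-\bar v_V\|^2,\qquad g(V)=I(\omega;Y|X,V)\le\log J.
\]
Adding further side information $V'$ lowers $m$ by $\E\|\bar v_{V,V'}-\bar v_V\|^2$. It lowers $g$ by $\E\,\KL(\bar v_{V,V'}\|\bar v_V)=I(V';Z|V)$. Pinsker's inequality and the bound $\KL\le\chi^2$ give
\begin{equation}\label{eq:mg}
m(V)-m(V,V')\le g(V)-g(V,V')\le\kappa^{-1}\big(m(V)-m(V,V')\big).
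\end{equation}

Fix an integer $L\ge2$, and put $\tau=1/L$ and $B=L\log\Lambda_\tau(G)$. If $N<L^2$, then $H(\omega)\le F(N)+L^2\log J$ and we are done. Otherwise let $k=\lfloor N/L^2\rfloor\ge N/(2L^2)$. The sequence $g_j=g(Z^j)$ is nonincreasing. Among $n=N-k,\dots,N-Lk$ there is thus one with
\begin{equation}\label{eq:flat}
g_n-g_{n+k}\le\tau\log J,\qquad (1-\tau)N\le n\le N-k.
\end{equation}

\emph{Step 2: the side information.}
Fix a cover attaining $\Lambda_\tau(G)$. Using only $Z^n$, draw $\omega^1,\dots,\omega^L$ independently from the posterior. Let $\cA_l\times\cA'_l$ be the first rectangle of the cover that contains $(\omega,\omega^l)$, and let $U$ be the list of these $L$ rectangles. Given $\omega$, the list has at most $e^B$ possible values. The same is true given $(\omega^1,\dots,\omega^L)$. Since the $\omega^l$ are independent of $\omega$ given $Z^n$,
\begin{equation}\label{eq:cheap}
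H(U|\omega)\le B,\qquad I(U;\omega|Z^n)\le I(U;\omega\,|\,Z^n,\omega^1,\dots,\omega^L)\le B.
\end{equation}

We show that $U$ alone predicts $v_\omega$ almost as well as $Z^n$ does. Let $w=L^{-1}\sum_l v_{\omega^l}$. Given $Z^n$, the variables $\omega,\omega^1,\dots,\omega^L$ are IID, so $\E\|v_\omega-w\|^2=(1+\tau)m(Z^n)$. Among the averages $L^{-1}\sum_l v_{b_l}$ with $b_l\in\cA_l'$, let $w_U$ have the smallest norm. It is a function of $U$, and $\|w_U\|\le\|w\|$. Since $\omega\in\cA_l$ for every $l$, we also have $\langle v_\omega,w_U\rangle\ge\langle v_\omega,w\rangle-\tau$. Hence $\|v_\omega-w_U\|^2\le\|v_\omega-w\|^2+2\tau$, and
\begin{equation}\label{eq:mU}
m(U)\le m(Z^n)+3\tau .
\end{equation}

\emph{Step 3: the information in a fresh sample.}
Given $(\omega,U,Z^n)$, the later samples are IID with law $P_\omega$. By \eqref{eq:cheap},
\[
\sum_{j=0}^{k-1}\big(g_{n+j}-g(U,Z^{n+j})\big)=I\big(U;Z^{(n+1)},\dots,Z^{(n+k)}\,\big|\,Z^n\big)\le I(U;\omega|Z^n)\le B.
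\]
Put $\bar g=k^{-1}\sum_{j=0}^{k-1}g(U,Z^{n+j})$ and $\delta=\tau\log J+B/k$. Monotonicity and \eqref{eq:flat} give
\[
g_n-\delta\le\bar g\le g(U,Z^n)\le g_n .
\]
By the left inequality in \eqref{eq:mg}, $m(Z^n)-m(U,Z^n)\le\delta$. With \eqref{eq:mU} this gives $m(U)-m(U,Z^n)\le\delta+3\tau$. The right inequality in \eqref{eq:mg} then yields
\begin{equation}\label{eq:gU}
g(U)\le\bar g+\delta+(\delta+3\tau)/\kappa .
\end{equation}

\emph{Step 4: decoupling $U$ from the samples.}
For $j\le N$ define
\[
\ell_j=\log\frac{\prod_{i\le j}v_\omega(Z^{(i)})}{\sum_{\omega'}P(\omega'|U)\prod_{i\le j}v_{\omega'}(Z^{(i)})}.
\]
Let $\phi(j)$ be the mean of $\ell_j$ in the \emph{decoupled} model, in which $(\omega,U)$ keeps its law and the samples are IID with law $P_\omega$ given $(\omega,U)$. In that model $\phi(j)=I(\omega;Z^j|U)$. Its increments are nonincreasing, so $\phi$ is concave, and $\phi(0)=0$.

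Changing one sample changes $\ell_j$ by at most $2\log(1/\kappa)$. By the bounded differences inequality, in the decoupled model and given $(\omega,U)$, the variable $\ell_j$ is sub-Gaussian with variance proxy $j\log^2(1/\kappa)$. The average divergence of the true conditional law of $Z^j$ from the decoupled one is $I(U;Z^j|\omega)\le B$. The Donsker--Varadhan and Jensen inequalities therefore show, as in \cite{XR}, that the true mean satisfies
\begin{equation}\label{eq:dec}
|\E\ell_j-\phi(j)|\le\Delta:=\log(1/\kappa)\sqrt{2NB}.
\end{equation}

For $j\ge n$, in the true model, $\E[\ell_{j+1}-\ell_j]=\E\,\KL(v_\omega\|q)$ for a conditional law $q$ determined by $(U,Z^j)$. The posterior mean minimizes this expression, so it is at least $g(U,Z^j)$. Summing over $n\le j<n+k$ and using \eqref{eq:dec} gives $\phi(n+k)-\phi(n)\ge k\bar g-2\Delta$. By concavity,
\begin{equation}\label{eq:phi}
\phi(n)\ge n(\bar g-2\Delta/k).
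\end{equation}

\emph{Step 5: conclusion.}
For fixed $(U,Z^n)$, the map $\omega\mapsto P(\omega|U)e^{\ell_n}$ is a probability mass function. Hence $H(\omega|U,Z^n)\le H(\omega|U)-\E\ell_n$. Combining this with \eqref{eq:flat}--\eqref{eq:phi},
\begin{align*}
H(\omega|Z^N)&\le H(\omega|Z^n)\le B+H(\omega|U)-\phi(n)+\Delta\\
&\le H(\omega|U)-Ng(U)+N\Big(\tau\log J+\delta+\frac{\delta+3\tau}{\kappa}\Big)+\frac{2N\Delta}{k}+\Delta+B.
\end{align*}
The quantity $H(\omega|U)-Ng(U)$ depends only on the law of $(\omega,U)$, so it is at most $F(N)$. Since $N/k\le2L^2$, the other terms total at most
\[
C_1N/L+C_2\big(B+\sqrt{NB}\big),
\]
where $C_1$ depends only on $(J,\kappa)$ and $C_2$ only on $(J,\kappa,L)$. Take $L\ge4C_1/\epsilon$ and use $C_2\sqrt{NB}\le\epsilon N/4+C_2^2B/\epsilon$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We first record consequences of (B1) and (B2). Fix the output partition for $\eta$, with $J$ cells. Given a conditional law $q$ on the cells, let $Q$ be the law of $(X,Y)$ in which $[Y]$ is drawn from $q$ and $Y$ from the measure on that cell. By the chain rule,
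\begin{equation}\label{eq:chain}
\KL(P_\omega\|Q)=\KL(P_\omega\|P^\eta_\omega)+\KL(v_\omega\|q)\le\eta+\KL(v_\omega\|q).
\end{equation}
Mutual information is a minimum of averaged divergences. So replacing $Y$ by $[Y]$ lowers $I_\cC$ and $I_\omega(X_S;Y|X_T)$ by at most $\eta$. We write $\hat I_\cC$ for the quantized value. In particular, $I_\cC$ is bounded by a constant.

Two independent uniform members of a class differ with probability at least $1/2$. By (B1), the average total variation distance from $P_\omega$ to the class mixture is thus at least $c/4$. Pinsker's inequality gives
\begin{equation}\label{eq:c0}
I_\cC\ge c_0:=c^2/8,\qquad N^*(\Omega)\le C_0\log D,\quad C_0:=K/c_0 .
\end{equation}

\subsubsection*{Sufficiency bound}

Let $N^*(\Omega')\le N-\epsilon\log D$. It suffices to show that $P(E)\to0$ uniformly over such $\Omega'$ and all priors on $\Omega'$. Put $n=\lceil N^*(\Omega')\rceil=O(\log D)$. We first prove that
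\begin{equation}\label{eq:small}
H(S|Z^n)=o(\log D).
\end{equation}

Fix $\eta$ and its output partition. Take the partition of $\cB$ for some $\eta'\le1/2$ with $\psi_J(\eta')\le\eta$. For each pair of a support and a cell that occurs in $\Omega'$, choose a representative in $\Omega'$. Let $\hat\omega$ be the representative of $\omega$. Couple each $[Y^{(i)}]$ with an output $\hat Y^{(i)}$ drawn from $v_{\hat\omega}$, so that they differ with probability at most $\eta'$. Theorem~\ref{thm:equiv}, applied to the finite model $(\hat\omega,X,\hat Y)$, and (B3) give
\[
H(S|Z^n)\le H(\hat\omega|X^n,\hat Y^n)+\eta n\le F(n)+2\eta n+o(\log D).
\]

To bound $F(n)$, take any $U$ and let $U'$ consist of $U$ and the cell of $\hat\omega$. The conditional law $\mu$ of $\hat\omega$ given $U'$ is carried by at most $D^K$ hypotheses with different supports. Draw $V$ uniformly from $[0,\mu(\hat\omega)]$. Given $(U',V)$, the hypothesis $\hat\omega$ is uniform on $\cC=\{\mu\ge V\}$. Also $|\cC|$ is at least the rank of $\hat\omega$ in decreasing order of $\mu$. Comparing $\mu$ with the law proportional to $1/\text{rank}$ gives
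\[
H(\hat\omega|U)\le H(\hat\omega|U')+O(1)\le\E\log|\cC|+\log(1+K\log D)+O(1).
\]
By the choice of $n$ we have $\log|\cC|\le n(\hat I_\cC+\eta)$, trivially so if $|\cC|=1$. Moreover,
\[
\E\hat I_\cC=I(\hat\omega;\hat Y|X,U',V)\le I(\hat\omega;\hat Y|X,U).
\]
Hence $F(n)\le\eta n+o(\log D)$. Since $\eta$ is arbitrary, \eqref{eq:small} follows.

Now list the supports whose posterior probability given $Z^n$ is at least $D^{-\gamma}$, where $\gamma=\epsilon c^2/128$. By \eqref{eq:small} and Markov's inequality, the list contains $S$ with probability $1-o(1)$.

We finish by minimum distance selection \cite{Yat} on the remaining $N-n\ge\epsilon\log D-1$ samples. The candidates are the $O(D^\gamma)$ representatives, for $\eta'=c/8$, whose supports are listed. For each two candidates with different supports, fix an event whose probabilities under them differ by at least $c$. By Hoeffding's inequality, all empirical frequencies of these events are within $c/8$ of their $P_\omega$-probabilities, except with probability $O(D^{2\gamma})e^{-(N-n)c^2/32}=o(1)$. In that case the representative of $\omega$ matches all the frequencies within $c/4$, and no candidate with another support does. This identifies $S$.

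\subsubsection*{Necessity bound}

We use a threshold argument of Verd\'u--Han type \cite{VH,SC}. Suppose that a class satisfies
\begin{equation}\label{eq:big}
\log|\cC|\ge(N+\epsilon\log D)I_\cC .
\end{equation}
We claim that there is a nonempty $\cC'\subset\cC$ on which the average success probability of every decoder is $o(1)$, uniformly in $\cC$.

By \eqref{eq:c0}, $N\le C_0\log D$. Fix a small $\eta$. Let $\bar v$ be the average of $v_\omega$ over $\cC$, let $q=(1-\eta)\bar v+\eta/J$, and let $Q$ be as in \eqref{eq:chain}. Put
\[
\cC'=\{\omega\in\cC:\KL(v_\omega\|\bar v)\le\hat I_\cC+\eta\}.
\]
Markov's inequality gives $|\cC'|\ge|\cC|\,\eta/(\eta+\log J)$.

For $\omega\in\cC'$, the log-likelihood ratio of $P_\omega^N$ to $Q^N$ is $R_1+R_2$. Here $R_1$ sums $\log(v_\omega/q)$ over the samples, and $R_2$ sums $\log(\mathrm dP_\omega/\mathrm dP_\omega^\eta)$. Under $P_\omega^N$, the sum $R_1$ has mean at most $N(I_\cC+3\eta)$. Its variance is $O_\eta(N)$, because $q\ge\eta/J$ and $x\log^2x$ is bounded on $[0,1]$. Also $\E R_2\le\eta N$ and $\E e^{-R_2}\le1$, so $\E R_2^+\le\eta N+1$. By the inequalities of Chebyshev and Markov,
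\[
R_1+R_2\le r:=NI_\cC+(3C_0+2)\sqrt\eta\log D
\]
except with probability $C_0\sqrt\eta+o(1)$. The decoding regions of different supports are disjoint, so the average success probability on $\cC'$ is at most
\[
C_0\sqrt\eta+o(1)+e^r/|\cC'|.
\]
By \eqref{eq:big}, the last term vanishes when $(3C_0+2)\sqrt\eta<\epsilon c_0$. Letting $\eta\to0$ slowly proves the claim.

If $N\le N^*(\Omega)-\epsilon\log D$, the claim with $\epsilon/2$ supplies a prior for which $P(E)\to1$. For the upper bound in \eqref{eq:main}, fix a decoder and $\delta>0$. Let $\Omega'$ be the set of hypotheses under which it succeeds with probability at least $\delta$. For large $D$, no class in $\Omega'$ satisfies \eqref{eq:big}. Thus $N^*(\Omega')\le N+\epsilon\log D$, and the success probability is at most $p(N+\epsilon\log D)+\delta$. \qed

\subsection*{Proof of Theorem~\ref{thm:pin}}

Fix $\eta$ and a class $\cC$, and let $\bar v$ be the average of $v_\omega$ over $\cC$. Draw $\omega,\omega^1,\dots,\omega^L$ independently and uniformly from $\cC$. Let $T$ be the union of the supports of the $\omega^l$. With $\lambda=L^{-1/2}$, the conditional law
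\[
q=(1-\lambda)L^{-1}\sum_lv_{\omega^l}+\lambda/J
\]
depends on $x$ only through $x_T$. It satisfies $\E\|\bar v-q\|^2\le2/L$, so $\E\,\KL(\bar v\|q)\le2J/\sqrt L\le\eta$ for a large constant $L$. By \eqref{eq:chain},
\[
\E\, I_\omega(X_S;Y|X_T)\le\eta+\E\,\KL(v_\omega\|q)=\eta+\hat I_\cC+\E\,\KL(\bar v\|q)\le I_\cC+2\eta .
\]
Fix a $T$ for which the average over $\omega$ obeys this bound. Since $I_\cC$ is bounded, Markov's inequality gives $|\cC|\le O_\eta(1)\,M(T,I_\cC+3\eta)$. For $t\ge\max\{KL,1/\eta\}$ it follows that
\[
\log|\cC|\le N_t(\Omega)(I_\cC+3\eta)+O_\eta(1).
\]
So $N^*\le(1+3\eta/c_0)N_t+O_\eta(1)$. With \eqref{eq:c0} and $\eta$ small, this is the first assertion.

For the second, fix $T$ and $a\ge1/t$. Choose a witnessing hypothesis for each support counted by $M(T,a)$. Group these hypotheses by rounding their tables $P_\omega([Y]=y\,|\,X_T=x_T)$. With boundedly many groups we can ensure that $H([Y]|X_T)\le H([Y]|X_T,\omega)+\eta$ for $\omega$ uniform on any group $\cC$. Then
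\[
I_\cC\le\eta+H([Y]\,|\,X_T)-H([Y]\,|\,X,\omega)\le a+2\eta.
\]
The largest group gives $\log M(T,a)\le N^*(a+2\eta)+O_{\eta,t}(1)$. Hence $N_t\le(1+2\eta t)N^*+O_{\eta,t}(1)$ for every $\eta$. \qed

\subsection*{Proof of Proposition~\ref{prop:designs}}

We use three facts.
\begin{enumerate}[(T1)]
\item Intersecting two covers multiplies the bounds $\Lambda$, and passing from $A(u,u')$ to $A(f(u),f'(u'))$ does not increase $\Lambda_\tau$. Thus a fixed uniformly continuous function of boundedly many tame matrices is tame. So is a sequence that can be approximated entrywise, to any fixed accuracy, by tame sequences.
\item A matrix that depends only on the row, or only on the column, and takes values in a fixed compact set is tame.
\item For reals $a_j,b_k$ with $j,k\in[D]$, the matrix $\operatorname{sign}(a_j-b_k)$ has $\Lambda_0=O(\log D)$. To see this, write the ranks of these numbers as binary strings of equal length. Use one rectangle for each common rank, and two for each prefix after which the ranks first differ.
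\end{enumerate}

\emph{Case (a).} We use the separator construction from distance labeling \cite{GPPR}. Take a tree decomposition with bounded bags. Assign each $j\in[D]$ to a node $b(j)$ whose bag contains it, and weight each node by the number of indices assigned to it. Remove a node, called the center, that leaves components of at most half the total weight. Repeat in each component of positive weight. Each $b(j)$ lies in at most $1+\log_2D$ of the resulting subtrees.

Let $\sigma(j,k)$ be the center of the last subtree containing both $b(j)$ and $b(k)$. It lies on the tree path between them, so its bag meets every path from $j$ to $k$ in the graph. Within a subtree, $\sigma(j,k)$ is its center exactly when $b(j)$ and $b(k)$ lie in different components or one of them is the center. Applying (T3) to component labels gives $\Lambda_0(\sigma)=O(\log^2D)$.

By (T1), we can cover $\Omega\times\Omega$ by rectangles on which all $\sigma(S_k,S'_l)$ are constant, with $(\log D)^{O(1)}$ rectangles per row and column. On one such rectangle, let $T$ be the union of these $K^2$ bags, hidden vertices included. It separates $S$ from $S'$, so $X_S$ and $X_{S'}$ are independent given $X_T$. Therefore
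\[
G(\omega,\omega')=\sum_{x_T}P(x_T)\sum_yP_\omega(y|x_T)P_{\omega'}(y|x_T).
\]
The tables $P_\omega(y|x_T)$ have bounded size. Rounding them splits each side into boundedly many parts, and makes $G$ constant within $\tau$ on each product of parts.

\emph{Case (b).} Let $\alpha(R)$ be the coefficient of absolute regularity at lag $R$ given $\theta$, averaged over $\theta$. By dominated convergence, $\alpha(R)\to0$. Cut a finite index set at $r$ gaps of length at least $R$. The joint law of $\theta$ and these variables is then within $r\alpha(R)$, in total variation, of the law in which the blocks are independent given $\theta$.

By stationarity, the law of $(X_S,X_{S'})$ is therefore within $2K\alpha(R)$ of a law determined by the differences of the $2K$ indices, clipped to $[-R,R]$. By (B2b), $G$ is within $2K\alpha(R)+2\eta$ of a function of these clipped differences and the cells of $\beta$ and $\beta'$. Now apply (T1)--(T3).

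\emph{Case (c).} Write $(X_S,X_{S'})$ as the square root of its covariance matrix times a standard Gaussian vector. By dominated convergence, $G$ is a continuous function of $\beta$, $\beta'$ and this covariance matrix, which range over a compact set. Apply (T1) and (T2). It remains to check the listed matrices; the closure statement is (T1).

(i) Suppose that each row has at most $m$ entries of modulus above $\tau$, and cover these large entries by singletons. For the rest we use the random construction of \cite{Alon}. Put each row in $\cA$ with probability $1/(m+1)$, and let $\cA'$ consist of the columns with no large entry in those rows. A given small entry is covered with probability at least $1/(e(m+1))$. So $O(m\log D)$ such rectangles cover them all, and $\Lambda_{2\tau}=O(m\log D)$.

(ii) Write $\Sigma$ as the Gram matrix of unit vectors in dimension $r=o(\log D)$. Round these to a $\tau$-net of size at most $(3/\tau)^r$. This gives $\Lambda_{4\tau}\le(3/\tau)^r$.

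(iii) Let $d\ge2$. By Schoenberg's theorem \cite{Sch}, $f(r)=\int\chi(rs)\,\mu(\mathrm ds)$ for a probability measure $\mu$ on $[0,\infty)$. Here $\chi(x)=\E\cos(x\xi_1)$, with $\xi$ uniform on the unit sphere. We have $|\chi'|\le1$ and $\chi(x)\to0$ as $x\to\infty$. This has two consequences, uniformly in $f$.

First, truncating $\chi$ shows that $f$ is within $\tau$ of a function of total variation $O_\tau(1)$. So $f$ is within $2\tau$ of a step function with $O_\tau(1)$ steps. Second, $\sup_x|\chi(sx)-\chi(x)|\to0$ as $s\to1$. So at a cost of $\tau$ we may replace $\|t_j-t_k\|$ by $\max_e\langle e,t_j-t_k\rangle$, where $e$ runs over a fixed finite net of the sphere.

Thus $\Sigma_{jk}$ is determined within $3\tau$ by boundedly many signs of the form $\operatorname{sign}(\langle e,t_j\rangle-\langle e,t_k\rangle-r)$, and (T3) applies. For $d=1$, a monotone $f$ already has bounded variation, and $e=\pm1$ suffices. \qed

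\subsection*{Proofs of Theorems~\ref{thm:mix} and \ref{thm:lin}}

Call $S$ \emph{spread} if its indices are at least $D/\log D$ apart. All but a vanishing fraction of supports are spread. For a nonempty $T\subset[D]$ put
\[
b_k=\frac{\log\max\{1,\operatorname{dist}(S_k,T)\}}{\log D}.
\]
It suffices to verify two statements, for all fixed $\nu',t,\delta>0$ and with uniform error terms.
\begin{itemize}
\item[(U)] If $S$ is spread, $1\le|T|\le t$ and $n^*(\beta)\le\nu'$, then $\sum_kb_k\le\nu' I_\omega(X_S;Y|X_T)+o(1)$.
\item[(L)] If $n^*(\beta)>\nu'$ and $\cG$ is a set of at least $\delta\binom DK$ spread supports, then $N^*(\cG\times\{\beta\})\ge(\nu'-o(1))\log D$.
\end{itemize}

Indeed, let $\Omega'$ consist of the hypotheses in (U). Since $\sum_SD^{-\sum_kb_k}=O(\log^KD)$, statement (U) gives $M(T,a)\le D^{\nu'a+o(1)}$ on $\Omega'$. The empty $T$ is covered too, because enlarging $T$ can only increase $M(T,a)$. By Theorem~\ref{thm:pin}, $N^*(\Omega')\le(\nu'+o(1))\log D$. Hence
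\[
p(N-\epsilon\log D)\ge\Pr[n^*(\beta)\le\nu-2\epsilon]-o(1).
\]
Conversely, (L) shows that a set with $N^*\le N+\epsilon\log D$ contains a vanishing fraction of the supports at each $\beta$ with $n^*(\beta)>\nu+2\epsilon$. Hence
\[
p(N+\epsilon\log D)\le\Pr[n^*(\beta)\le\nu+2\epsilon]+o(1).
\]
Theorem~\ref{thm:main} and $\epsilon\to0$ then give the threshold.

\subsubsection*{Conditionally mixing variables}

For spread $S$, the law of $(\theta,X_S)$ is within $o(1)$ of the ideal law in total variation. The divergence in (B2a) is the mean of a nonnegative function of $X_S$, so the ideal model inherits (B2a). Conditional entropies of $[Y]$ are uniformly continuous in total variation. Indeed, $H([Y]|V)=\inf_q\E[-\log q([Y]|V)]$, and requiring $q\ge\lambda/J$ costs at most $-\log(1-\lambda)$.

For (U), let $A=\{k:\operatorname{dist}(S_k,T)>\log D\}$, so that $\sum_kb_k\le|A|+o(1)$. By \eqref{eq:markov},
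\[
I_\omega(X_S;Y|X_T)\ge I\big(X_{S_A};[Y]\,\big|\,X_T,X_{S_{A^c}},\theta\big).
\]
Cut $S\cup T$ on both sides of each $S_k$ with $k\in A$. This shows that redrawing $X_{S_A}$ as IID given $\theta$ changes the joint law by $o(1)$. After the redrawing, $X_T$ can be dropped from the conditioning. So the right side is at least $I_A(\beta)-\eta-o(1)$ for every $\eta$. As $|A|\le\nu'I_A(\beta)$, (U) follows.

For (L), take $A$ with $|A|>\nu'I_A(\beta)$. Some value of $S_{A^c}$ is shared by at least a constant times $D^{|A|}$ members of $\cG$. These form a class $\cC$ with
\[
I_\cC\le\eta+H\big([Y]\,\big|\,X_{S_{A^c}},\theta\big)-H\big([Y]\,\big|\,X,\omega\big)\le I_A(\beta)+\eta+o(1)
\]
for every $\eta$. This proves (L).

Finally, suppose that the variables are conditionally IID and the alternative conditions hold. We show that (B1) and (B2) hold after deleting a set of $\beta$ of arbitrarily small prior mass. Such a deletion changes $P(E)$ by at most that mass.

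For (B1), let $S_k\notin S'$, and obtain $\tilde X$ by redrawing $X_{S_k}$ given $\theta$. The triangle inequality gives
\[
2\,\TV(P_\omega,P_{\omega'})\ge\E\,\TV\big(W_\beta(\cdot|X_S),W_\beta(\cdot|\tilde X_S)\big).
\]
The right side depends only on $(k,\beta)$ and is positive when $I_{\{k\}}(\beta)>0$. Delete the $\beta$ for which it is small.

For (B2a), use refining partitions that generate the output $\sigma$-field, and put the conditioned marginal $P_Y$ on each cell. The divergence in (B2a) is then the loss in $\KL(P_{X_SY|\beta}\|P_{X_S}\times P_Y)$ caused by quantization. It tends to zero for almost every $\beta$, and Egorov's theorem makes the convergence uniform. For (B2b), the density of $P_{X_SY|\beta}$ is a random element of the separable space $L^1(P_{X_S}\times P_Y)$. It therefore lies in a compact set with probability arbitrarily close to one. \qed

\subsubsection*{Sparse linear regression}

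Let $V\subset[D]$ have bounded size, at least two. For $j\in V$ let $D^{d_j}$ be the distance from $j$ to its nearest neighbor in $V$. We claim that
\begin{equation}\label{eq:ultra}
\Sigma_V\succeq\operatorname{diag}\big(1-\rho(d_j)-o(1)\big).
\end{equation}
Replace $|j-k|$ by the largest gap between consecutive points of $V$ from $j$ to $k$. This is an ultrametric with the same nearest neighbor distances. It differs from $|j-k|$ by a bounded factor, so the entries $\rho(\cdot)$ change by $o(1)$. Let $\Gamma$ have these new off-diagonal entries and the diagonal entries $\rho(d_j)$. For each $s>0$, the indicator matrix of $\{\Gamma_{jk}\ge s\}$ consists of disjoint all-ones diagonal blocks and zeros. Integrating over $s$ gives $\Gamma\succeq0$, which proves \eqref{eq:ultra}.

Write $u_\omega=\langle\beta,X_S\rangle$. By \eqref{eq:ultra}, $\operatorname{Var}(u_\omega-u_{\omega'})$ is bounded below when $S\ne S'$, so (B1) holds. Compactness of $\cB$ gives (B2b). For (B2a), put the conditioned standard normal law on each cell. The divergence then depends only on $s=\operatorname{Var}(u_\omega)$, which is bounded. It equals $s/2$ minus a lower semicontinuous function of $s$ that increases to $s/2$ under refinement. Dini's theorem makes this convergence uniform. Finally, $\Sigma$ is within $o(1)$ of a monotone function of $|j-k|$, so (B3) holds by the argument for (iii) and by (T1).

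For (U), apply \eqref{eq:ultra} to $V=S\cup T$; if $|V|=1$ there is nothing to prove. Since $S$ is spread, $d_{S_k}\ge b_k-o(1)$ whenever $b_k>0$. Hence
\[
I_\omega(X_S;Y|X_T)=\tfrac12\log\big(1+\operatorname{Var}(u_\omega|X_T)\big)
\ge\tfrac12\log\Big(1+\sum_{k:\,b_k>0}\beta_k^2(1-\rho(b_k))\Big)-o(1).
\]
By the definition of $n^*(\beta)$, this is at least $\sum_kb_k/\nu'-o(1)$.

For (L), choose an $a$ whose ratio exceeds $\nu'$, and put $s=\sum_{k:\,a_k>0}\beta_k^2(1-\rho(a_k))$. This is bounded below by a positive constant. Split the range of $S_k$ into intervals of length $\lceil\min\{D^{a_k},D/(3\log D)\}\rceil$. Some product of intervals contains at least $D^{\sum_ka_k-o(1)}$ members of $\cG$, and these form a class $\cC$.

For two members of $\cC$, any indices in different positions have correlation $\rho(1)+o(1)$. So the cross terms cancel, and $\operatorname{Var}(u_\omega-u_{\omega'})\le2s+o(1)$. If $\bar u$ is the class average of $u_\omega$, then $\E(Y-\bar u)^2\le1+s+o(1)$. The Gaussian maximum entropy bound gives $I_\cC\le\frac12\log(1+s)+o(1)$, which proves (L). \qed

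\subsection*{Proof of Theorem~\ref{thm:sharp}}

Fix an integer $s>\max\{1,1/\gamma\}$ and a rate $R$ with $1-e^{-A(1+2s)}<R<1$. By the Gilbert--Varshamov bound, for large $m$ there is a binary code of length $m$ with $2^r$ words, $r=\lfloor Rm\rfloor$, and relative distance bounded below. Let $D=2^{rs}$. Index the variables by pairs $(b,w)$, where $b\in[2^{r(s-1)}]$ and $w$ is a codeword. Put
\[
X_{(b,w)}=(\xi_b,w_\theta),
\]
where the $\xi_b$ are independent fair bits and $\theta$ is independent and uniform on $[m]$. Then (B1) and (B2) hold. The entry of $G$ is determined by $w$, $w'$ and whether $b=b'$. So $\Lambda_0(G)=O(2^r\log D)\le D^\gamma$ for large $m$.

Let $(b,w)$ be uniform on a class $\cC$. Then $I_\cC=H(Y|X)$. The second coordinate of $Y$ gives
\[
I_\cC\ge\frac1m\sum_iH(w_i)\ge\frac{H(w)}m.
\]
The first coordinate and the inequality $h(x)\ge2x(1-x)$ give $I_\cC\ge\frac12\Pr[b\ne b']$, where $b'$ is an independent copy of $b$. By Fano's inequality, $H(b)\le\log2+2I_\cC\log D$. Adding the bounds on $H(b)$ and $H(w)$ and using \eqref{eq:c0}, we find for large $m$ that
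\[
N^*(\Omega)\le m+2\log D+O(1)\le(1+2s)m .
\]

Now give the decoder $\lceil A(1+2s)m\rceil$ samples, together with $b$ and the value of $\theta$ in each sample. If $d$ distinct values of $\theta$ occur, it sees only $d$ bits of $w$, and so succeeds with probability at most $2^{d-r}$. Since $d/m\to1-e^{-A(1+2s)}<R$ in probability, $P(E)\to1$. \qed

\end{document}
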